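# Fitted quadrature weights give a short proof that pseudo-absence logistic regression converges to a Poisson point process model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presence-only data are often analyzed by adding pseudo-absences and fitting a logistic regression. Warton and Shepherd (2010) showed that, as regularly spaced or uniformly random pseudo-absences accumulate, the slopes and their standard errors approach those of a Poisson point process model. We give a short, self-contained proof. At every sample size, the logistic fit is exactly a point process fit whose quadrature weights are proportional to one minus the fitted probabilities. These probabilities sum to the number of presences, so the weights form a consistent quadrature rule whatever the estimates may be. A single elementary inequality then bounds the error in the estimates by the quadrature error in one fixed integral. The argument needs no expansion of the likelihood and no uniform convergence. It gives almost sure convergence and an explicit error bound, and for random pseudo-absences it allows unbounded covariates.

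## 1. Background

A presence-only data set lists the locations at which a species has been reported. There are two standard ways to relate such a list to maps of environmental variables. One is to fit a log-linear Poisson point process. The other is to generate further locations, called pseudo-absences, and to distinguish them from the presences by logistic regression.

The main result of Warton and Shepherd (2010), hereafter WS, is that the two methods agree in the limit. With the presences fixed and the pseudo-absences growing in number, the logistic slopes and standard errors converge to their point process counterparts. WS develop this in three theorems. The first compares two log-likelihoods at a fixed parameter, the second describes the effect of ignoring equal quadrature weights, and the third treats random quadrature points.

The difficulty is to pass from convergence at a fixed parameter to convergence of the *estimates*. WS use a Taylor expansion of the score, whose remainder is negligible only once the estimate is known to be near its limit. Other arguments either bound the estimates first [Owen (2007); Glasserman and Li (2021)] or combine concavity with uniform convergence of the log-likelihood [Fithian and Hastie (2013)].

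This paper replaces that work by two observations. First, logistic regression is exactly a quadrature approximation to the point process model, with weights that can be controlled without knowing anything about the estimates. Second, the error of any quadrature fit is bounded through its score at a single point. Section 2 sets out the model, Section 3 states the results, Section 4 illustrates them, and Section 5 compares the proof with earlier ones. Appendix A contains complete proofs, which cover all three theorems of WS.

## 2. Poisson point process models and quadrature weights

Let $\mathcal A$ be a region of finite positive area $|\mathcal A|$, with measurable covariates $\mathbf x(y)=(1,x_1(y),\dots,x_k(y))^T$. The leading 1 ensures that the Euclidean norm satisfies $\|\mathbf x(y)\|\ge1$. The presences $y_1,\dots,y_n$ are fixed, with $n\geq1$. The pseudo-absences, or quadrature points, are $y_{n+1},\dots,y_m$. Write

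$$
\mathbf x_i=\mathbf x(y_i),\qquad \mathbf s=\sum_{i=1}^n\mathbf x_i,\qquad c=\frac{|\mathcal A|}{m-n},\qquad J_a=(\log a,0,\dots,0)^T .
$$

Unmarked sums run over $i=1,\dots,m$, and integrals are over $y\in\mathcal A$.

The point process log-likelihood is

$$
l(\beta)=\beta^T\mathbf s-\int e^{\beta^T\mathbf x}\,dy-\log n! .
$$

Its approximation with quadrature weights $w_i\ge0$ [Berman and Turner (1992)] and the corresponding score are

$$
l_{\rm ppm}(\beta;\mathbf w)=\beta^T\mathbf s-\sum w_ie^{\beta^T\mathbf x_i},\qquad
\mathbf S(\beta;\mathbf w)=\mathbf s-\sum w_ie^{\beta^T\mathbf x_i}\mathbf x_i .
$$

WS leave their regularity conditions implicit. We state them as two assumptions.

1. The function $l$ has a unique maximizer $\hat\beta$. The fitted intensity $\hat\lambda=e^{\hat\beta^T\mathbf x}$ satisfies the score equation
$$
\mathbf s=\int\hat\lambda\,\mathbf x\,dy, \tag{2.1}
$$
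with an absolutely convergent integral.
2. The pseudo-absences are either an independent uniform sequence in $\mathcal A$, or the points in $\mathcal A$ of a regular grid whose mesh tends to zero. In the grid case only, we need the usual conditions for Riemann sums to converge: $\mathcal A$ is bounded with a boundary of zero area, and $\mathbf x$ is bounded and continuous almost everywhere.

When discussing standard errors we also take $l$ to be finite near $\hat\beta$. This is the usual condition for differentiating under the integral sign. It implies (2.1), and it always holds for bounded covariates.

Uniqueness of $\hat\beta$ implies that the covariates have *full rank*: no $\mathbf u\ne0$ has $\mathbf u^T\mathbf x=0$ almost everywhere. Otherwise $l$ would be affine along the line through $\hat\beta$ in direction $\mathbf u$.

Assumption 2 is used only through the following fact. For each continuous $g$ with $\int|g(\mathbf x)|\,dy<\infty$,

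$$
c\sum g(\mathbf x_i)\to\int g(\mathbf x)\,dy\qquad(m\to\infty). \tag{2.2}
$$

This is the strong law of large numbers, or the convergence of Riemann sums, since the $n$ presence terms contribute only $O(c)$. For random points, all limits in $m$ are almost sure. We apply (2.2) to only countably many functions, so one null set covers every use.

Call the weights *admissible* if

$$
w_i=c(1-q_i),\qquad 0\le q_i\le1,\qquad \sum q_i=n. \tag{2.3}
$$

Giving weight $c$ to all $m$ points would overcount the area by $nc$, and the $q_i$ say where this excess is removed. Several familiar schemes are admissible:

- Equal weights $|\mathcal A|/m$ have $q_i=n/m$.
- Weighting only the pseudo-absences gives $q_i=I(i\le n)$.
- If $\mathcal A$ is a union of equal tiles with one pseudo-absence in each, the tile weights used by WS have $q_i=j/(j+1)$ in a tile containing $j$ presences.

## 3. Exact and asymptotic equivalence of logistic regression and point process models

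In the parametrization of WS, the logistic model and its log-likelihood are

$$
\frac{p_i}{1-p_i}=\frac{e^{\gamma^T\mathbf x_i}}{m-n},\qquad
l_{\rm bin}(\gamma)=\sum_{i\le n}\log p_i+\sum_{i>n}\log(1-p_i). \tag{3.1}
$$

The first theorem adds logistic regression to the list of admissible schemes, with $q_i=p_i$.

**Theorem 3.1.** *Suppose that $\partial l_{\rm bin}/\partial\gamma_0=0$ at $\gamma$. Then the weights $w_i=c(1-p_i)$ are admissible, and*

$$
\nabla l_{\rm bin}(\gamma)=\mathbf S(\gamma-J_{|\mathcal A|};\mathbf w).
$$

*In particular, if $\gamma$ maximizes $l_{\rm bin}$, then $\gamma-J_{|\mathcal A|}$ maximizes $l_{\rm ppm}(\,\cdot\,;\mathbf w)$ with these weights held fixed.*

The algebra behind Theorem 3.1 is known from case-control studies. There the masses $(1-p_i)/(m-n)$ form the semiparametric estimate of the covariate distribution among controls [Anderson (1972); Prentice and Pyke (1979); Qin and Zhang (1997)]. What appears to be new is their use as a quadrature rule to prove the limit theorem.

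It remains to see how an error in quadrature affects the fit. Write $\hat\lambda_i=e^{\hat\beta^T\mathbf x_i}$.

**Theorem 3.2.** *For weights $w_i\geq0$, let $\kappa$ be the smallest eigenvalue of*

$$
\mathbf H=\sum w_i\hat\lambda_i\frac{\mathbf x_i\mathbf x_i^T}{\|\mathbf x_i\|}.
$$

*If $\delta^T\mathbf S(\hat\beta+\delta;\mathbf w)\ge0$, and in particular if $\hat\beta+\delta$ maximizes $l_{\rm ppm}(\,\cdot\,;\mathbf w)$, then*

$$
\kappa\,\frac{\|\delta\|}{1+\|\delta\|}\le\|\mathbf S(\hat\beta;\mathbf w)\|. \tag{3.2}
$$

By (2.1), the right side is the quadrature error in the fixed integral $\int\hat\lambda\,\mathbf x\,dy$. The bound does not require $\delta$ to be small. Its proof adapts the device by which Owen (1990) bounds the Lagrange multiplier in empirical likelihood. Related bounds for logistic regression follow from self-concordance [Bach (2010)].

Together, these two theorems give the main result.

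**Theorem 3.3.** *Under Assumptions 1 and 2, let $L(\beta)$ be either*

*(a) the logistic log-likelihood $l_{\rm bin}(\beta+J_{|\mathcal A|})$, or*

*(b) the quadrature log-likelihood $l_{\rm ppm}(\beta;\mathbf w)$, with any admissible weights for each $m$.*

*Then, almost surely, $L$ has a unique maximizer $\tilde\beta$ for all large $m$, and $\tilde\beta\to\hat\beta$. If $l$ is finite near $\hat\beta$, the Fisher information also converges:*

$$
-\nabla^2L(\tilde\beta)\to\mathbf I=\int\hat\lambda\,\mathbf x\mathbf x^T\,dy. \tag{3.3}
$$

In case (a), this says that the logistic estimate satisfies $\hat\gamma\to\hat\beta+J_{|\mathcal A|}$. Hence the slopes converge, and the fitted intercept $\hat\gamma_0-\log(m-n)$ equals $\hat\beta_0+\log c+o(1)$. Full rank makes $\mathbf I$ invertible, so the standard errors converge as well. If random pseudo-absences are drawn afresh for each $m$, the distribution of each fit is unchanged, so the conclusions hold in probability.

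Owen (2007) identified the limiting slopes as the parameters of an exponential tilt, with the pseudo-absence sample replaced by its distribution. Glasserman and Li (2021) proved almost sure convergence for an actual sample and a wider class of losses, under overlap and exponential tail conditions. Goldman and Zhang (2022) studied the fluctuations about the limit, and Baddeley et al. (2010) treated logistic regression on pixels.

The proof of Theorem 3.3 does not compare log-likelihoods. For completeness, we also recover the two comparisons made by WS.

**Theorem 3.4.** *(a) For every $\gamma$,*

$$
l_{\rm ppm}(\gamma-J_m;\mathbf 1)=l_{\rm ppm}\Big(\gamma-J_{|\mathcal A|};\frac{|\mathcal A|}{m}\mathbf 1\Big)+n\log\frac{|\mathcal A|}{m}.
$$

*(b) For fixed $\gamma$ and any pseudo-absences with $\sum e^{2\gamma^T\mathbf x_i}=O(m)$,*

$$
l_{\rm bin}(\gamma)=l_{\rm ppm}(\gamma-J_m;\mathbf 1)+O(m^{-1}).
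$$

Part (a) shows that the unweighted and equally weighted fits differ by the shift $J_{|\mathcal A|}$ and have the same information matrix. This is Theorem 3.2 of WS. Combined with our Theorem 3.3(b) for equal weights, it gives their Theorem 3.3, with almost sure convergence in place of convergence in probability.

Part (b) is their Theorem 3.1. Its condition follows from the uniform bound $p_i=O(m^{-1})$ used in their proof. It also holds almost surely for independent pseudo-absences from any common distribution with $Ee^{2\gamma^T\mathbf x}<\infty$.

## 4. The fitted weights in two examples

First suppose that $\mathcal A$ consists of two habitats $h=0,1$, and that the only covariate is the habitat indicator. Let habitat $h$ have area $a_h>0$ and contain $n_h>0$ presences and $N_h>0$ pseudo-absences. The fitted probability there is $n_h/(n_h+N_h)$. The weights of Theorem 3.1 in that habitat therefore add up to

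$$
(n_h+N_h)\,c\,\frac{N_h}{n_h+N_h}=cN_h,
$$

which is the natural estimate of $a_h$. Logistic regression thus returns the point process intensity $n_h/a_h$ with an estimated area in place of the true one. The squared standard error of its slope is $n_0^{-1}+n_1^{-1}+N_0^{-1}+N_1^{-1}$, which tends to the point process value $n_0^{-1}+n_1^{-1}$.

Next consider the *Angophora costata* data of WS, with $n=721$. Admissible weights satisfy $w_i\le c$, and hence $w_i-|\mathcal A|/m\le(n/m)w_i$. Passing from the logistic weights to equal weights therefore moves at most a fraction $n/m$ of the total weight. This bound is below 1% for their grid of 86,227 points, and about 42% for their sample of 1000 pseudo-absences. These figures are consistent with the close agreement WS report in the first case and the poorer agreement in the second.

## 5. Discussion

The shortest earlier route we know is the concavity argument that Fithian and Hastie (2013) use for a fixed, increasingly weighted background sample. Adapted to a growing sample, it has four steps:

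1. Expand the logistic log-likelihood at each parameter value.
2. Apply the law of large numbers on a dense set of parameter values.
3. Upgrade pointwise convergence to locally uniform convergence by the convexity lemma [Rockafellar (1970), Theorem 10.8; Andersen and Gill (1982)].
4. Deduce convergence of the maximizers.

That argument is brief when the last two steps are quoted, but those steps contain the passage from likelihoods to estimates.

Here the expansion is replaced by the identity $p_i=(1-p_i)\times\text{odds}$. The last two steps are replaced by the inequality $t(e^t-1)\ge t^2/(1+|t|)$. To obtain convergence of the estimates, the law of large numbers is needed only at $\hat\beta$, so $l$ need not be finite nearby. No preliminary bounds on the intercept or slopes are needed. As in WS, the existence of $\hat\beta$ is a hypothesis, whereas Owen (2007) and Glasserman and Li (2021) work from conditions on the covariates.

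The proof also gives a rate. For admissible weights,

$$
\|\mathbf S(\hat\beta;\mathbf w)\|\le\Big\|\int\hat\lambda\,\mathbf x\,dy-c\sum\hat\lambda_i\mathbf x_i\Big\|+nc\max_i\hat\lambda_i\|\mathbf x_i\|,
$$

and Appendix A.3 shows that $\kappa$ has a positive limit. For bounded covariates, (3.2) therefore bounds the error of the logistic estimate by a constant times the ordinary quadrature error, plus $O(m^{-1})$. For random pseudo-absences this is $O_p(m^{-1/2})$.

## Appendix A: Proof of theorems

### A.1. Proof of Theorem 3.1

Differentiating (3.1) gives $\nabla l_{\rm bin}(\gamma)=\mathbf s-\sum p_i\mathbf x_i$. Its first coordinate is $n-\sum p_i$, so $\sum p_i=n$ and the weights are admissible.

With $\beta=\gamma-J_{|\mathcal A|}$, the odds in (3.1) equal $ce^{\beta^T\mathbf x_i}$. Hence

$$
p_i=c(1-p_i)e^{\beta^T\mathbf x_i}=w_ie^{\beta^T\mathbf x_i},
$$

and $\nabla l_{\rm bin}(\gamma)=\mathbf S(\beta;\mathbf w)$. The last claim follows because $l_{\rm ppm}(\,\cdot\,;\mathbf w)$ is concave. $\square$

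### A.2. Proof of Theorem 3.2

For every real $t$,

$$
t(e^t-1)\ge\frac{t^2}{1+|t|}.
$$

This follows from $e^t\ge1+t$ when $t\ge0$, and from $e^t\le1/(1+|t|)$ when $t<0$.

Put $t_i=\delta^T\mathbf x_i$. Since $\|\mathbf x_i\|\ge1$, we have $1+|t_i|\le(1+\|\delta\|)\|\mathbf x_i\|$. Therefore

$$
\begin{aligned}
\|\delta\|\,\|\mathbf S(\hat\beta;\mathbf w)\|
&\ge\delta^T\{\mathbf S(\hat\beta;\mathbf w)-\mathbf S(\hat\beta+\delta;\mathbf w)\}\\
&=\sum w_i\hat\lambda_i\,t_i(e^{t_i}-1)
\ \ge\ \frac{\delta^T\mathbf H\delta}{1+\|\delta\|}
\ \ge\ \frac{\kappa\|\delta\|^2}{1+\|\delta\|}.
\end{aligned}
$$

Divide by $\|\delta\|$, the case $\delta=0$ being trivial. $\square$

### A.3. Proof of Theorem 3.3

*Weights.* Let $g$ be as in (2.2), and let $q_i\in[0,1]$ satisfy $\sum q_i\le2n$. For each positive integer $M$,

$$
c\sum q_i|g(\mathbf x_i)|\le2ncM+c\sum(|g(\mathbf x_i)|-M)_+\ \to\ \int(|g(\mathbf x)|-M)_+\,dy .
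$$

The last integral tends to zero as $M\to\infty$. So, however the $q_i$ depend on the data,

$$
\sum c(1-q_i)g(\mathbf x_i)\to\int g(\mathbf x)\,dy. \tag{A.1}
$$

*Estimates.* Let $C$ be the set of $\beta$ whose slope vector is at distance at most 1 from that of $\hat\beta$, with the intercept unrestricted. Because $1\le n<m$, the continuous function $L$ tends to $-\infty$ uniformly on $C$ as $\beta_0\to\pm\infty$. It therefore has a maximizer $\tilde\beta=\hat\beta+\delta$ over $C$.

Neither changing the intercept nor moving toward $\hat\beta$ can increase $L$. Thus $\partial L/\partial\beta_0=0$ and $\delta^T\nabla L\ge0$ at $\tilde\beta$. Moreover, $\nabla L(\tilde\beta)=\mathbf S(\tilde\beta;\mathbf w)$ for admissible weights $\mathbf w$, by Theorem 3.1 in case (a) and by definition in case (b).

By (A.1) and (2.1),

$$
\mathbf S(\hat\beta;\mathbf w)\to0,\qquad
\mathbf H\to\int\hat\lambda\,\frac{\mathbf x\mathbf x^T}{\|\mathbf x\|}\,dy .
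$$

The last matrix is finite because $\hat\lambda\|\mathbf x\|$ is integrable, and it is positive definite by full rank. So $\kappa$ has a positive limit, and Theorem 3.2 gives $\delta\to0$.

For large $m$, the point $\tilde\beta$ is then interior to $C$, so $\nabla L(\tilde\beta)=0$. At any $\beta$,

$$
-\nabla^2L(\beta)=\sum v_ie^{\beta^T\mathbf x_i}\mathbf x_i\mathbf x_i^T, \tag{A.2}
$$

where $v_i=c(1-p_i)^2$ in case (a) and $v_i=w_i$ in case (b). Since $v_i>0$ whenever $w_i>0$, this matrix is positive definite as soon as $\mathbf H$ is. Hence $L$ is strictly concave, and $\tilde\beta$ is its unique global maximizer.

*Information.* Suppose $l$ is finite near $\hat\beta$. Then $\hat\lambda\|\mathbf x\|^2e^{\varepsilon\|\mathbf x\|}$ is integrable for some small $\varepsilon>0$, because

$$
\tfrac12\varepsilon^2\|\mathbf x\|^2e^{\varepsilon\|\mathbf x\|}\le e^{2\varepsilon\|\mathbf x\|}\le\sum_{\sigma\in\{-1,1\}^{k+1}}e^{2\varepsilon\sigma^T\mathbf x}.
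$$

Evaluate the $v_i$ at $\tilde\beta$. They are covered by (A.1), since in case (a) we have $\sum\{1-(1-p_i)^2\}\le2\sum p_i=2n$. Hence $\sum v_i\hat\lambda_i\mathbf x_i\mathbf x_i^T\to\mathbf I$.

Once $\|\delta\|\le\varepsilon$, the exponential series gives $|e^{\delta^T\mathbf x}-1|\le(\|\delta\|/\varepsilon)e^{\varepsilon\|\mathbf x\|}$. By (A.2) and $v_i\le c$,

$$
\Big\|-\nabla^2L(\tilde\beta)-\sum v_i\hat\lambda_i\mathbf x_i\mathbf x_i^T\Big\|
\le\frac{\|\delta\|}{\varepsilon}\;c\sum\hat\lambda_i\|\mathbf x_i\|^2e^{\varepsilon\|\mathbf x_i\|}.
$$

The right side tends to zero by (2.2) and $\delta\to0$. This proves (3.3). $\square$

### A.4. Proof of Theorem 3.4

The first coordinate of $\mathbf s$ is $n$, so both sides of (a) equal

$$
\gamma^T\mathbf s-n\log m-\frac1m\sum e^{\gamma^T\mathbf x_i}.
$$

For (b), let $u_i=e^{\gamma^T\mathbf x_i}/(m-n)$. Then $l_{\rm bin}(\gamma)=\gamma^T\mathbf s-n\log(m-n)-\sum\log(1+u_i)$, and subtraction gives

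$$
l_{\rm bin}(\gamma)-l_{\rm ppm}(\gamma-J_m;\mathbf 1)
=-n\log\Big(1-\frac nm\Big)-\frac nm\sum u_i+\sum\{u_i-\log(1+u_i)\}.
$$

By hypothesis $\sum u_i^2=O(m^{-1})$, so $\sum u_i=O(1)$ by the Cauchy–Schwarz inequality. Since $0\le u-\log(1+u)\le u^2/2$ for $u\geq0$, all three terms are $O(m^{-1})$. $\square$

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

Anderson, J. A. (1972). Separate sample logistic discrimination. *Biometrika* **59** 19–35.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* **4** 384–414.

Baddeley, A., Berman, M., Fisher, N. I., Hardegen, A., Milne, R. K., Schuhmacher, D., Shah, R. and Turner, R. (2010). Spatial logistic regression and change-of-support in Poisson point processes. *Electron. J. Stat.* **4** 1151–1201.

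Berman, M. and Turner, T. R. (1992). Approximating point process likelihoods with GLIM. *Appl. Statist.* **41** 31–38.

Fithian, W. and Hastie, T. (2013). Finite-sample equivalence in statistical models for presence-only data. *Ann. Appl. Stat.* **7** 1917–1939.

Glasserman, P. and Li, M. (2021). Linear classifiers under infinite imbalance. arXiv:2106.05797.

Goldman, D. and Zhang, B. (2022). Asymptotic inference for infinitely imbalanced logistic regression. arXiv:2204.13231.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *J. Mach. Learn. Res.* **8** 761–773.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* **66** 403–411.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika* **84** 609–618.

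Rockafellar, R. T. (1970). *Convex Analysis*. Princeton Univ. Press, Princeton, NJ.

Warton, D. I. and Shepherd, L. C. (2010). Poisson point process models solve the "pseudo-absence problem" for presence-only data in ecology. *Ann. Appl. Stat.* **4** 1383–1402.
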